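# The strength of row cuts for box-constrained quadratic programs with fixed charge variables

Claude

*Autonomous unpublished manuscript*

**Abstract** A box-constrained quadratic program with $n$ fixed charge variables can be written as a linear program with complementarity and integrality constraints and one stationarity row per variable. The cuts developed for this reformulation come from single rows and ignore integrality. We ask how large a gap is left by all cuts that come from $k$ rows and their binary variables. For all $n\ge3$ and $1\le k\le n$, we show that the worst-case gap has order $(n-k)/\sqrt{nk}$ times the $\infty\to1$ norm of the Hessian. This remains true if the cuts may use all binary variables and the optimality of the $k$ coordinates. For a random model with bounded data and $k=o(n)$, we determine the bound asymptotically, and integrality does not affect its leading term. Finally, for $r$ rounds of cuts based on $k$ arbitrary linear forms, which include split and aggregation cuts, the worst-case order is $\sqrt{n/(rk)}$, provided that $k\ge5$ and $rk^2$ is at most a small constant times $n$.

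**Keywords** Cutting planes · Quadratic programming · Complementarity · Fixed charges

## 1 Introduction

This paper concerns cutting planes for the problem

$$\max\ F(x,\delta)=\tfrac12x^TQx+c^Tx-f^T\delta\quad\text{subject to}\quad 0\le x\le\delta,\ \ \delta\in\{0,1\}^n,\tag{FCQP}$$

where $Q\in\mathbb R^{n\times n}$ is symmetric and may be indefinite. We denote its optimal value by $v$.

Giannessi and Tomasin [11] used first order optimality conditions to turn a quadratic program into a linear program with complementarity constraints. For box constraints, Vandenbussche and Nemhauser [20] described the convex hull of the set defined by one row of this program. Lin and Vandenbussche [14] carried both steps over to FCQP. They found standard integer programming cuts ineffective on their random instances, and they ended by calling for cuts that use integrality and complementarity together.

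This suggests a quantitative question. How much can such cuts gain, and how does this compare with the gain from using more rows, or more rounds? We measure gaps against

$$\|Q\|=\max\{s^TQt:\ \|s\|_\infty\le1,\ \|t\|_\infty\le1\}.$$

The closest earlier result is due to Boland et al. [4]. They showed that the McCormick relaxation of a bilinear function is weaker than the convex hull by a factor $\Theta(\sqrt n)$ in the worst case. Our case $k=1$ has the same order and the same cause. Burer and Chen [5] and Yıldırım [23] showed that relaxed optimality conditions do not improve certain semidefinite and reformulation-linearization bounds. Their results do not concern convex hulls of rows. Xu et al. [22] strengthen convex problems with indicators by coordinate optimality conditions, and our strongest relaxation includes a block version of these conditions.

Results on neighbouring families of relaxations do not answer the question. Degree $k$ of the Sherali–Adams hierarchy has ratio $\Theta(n/k)$ for maximizing a quadratic form with zero diagonal over $\{\pm1\}^n$ [13], but that hierarchy is lifted and the ratio is relative to the optimum. The analysis of sparse cuts in Ref. [9] does not apply, since row cuts may involve every $x_j$. The analysis of aggregation cuts in Ref. [3] treats packing and covering problems. Linear rank lower bounds are known for the Lovász–Schrijver procedure on maximum cut [17] and for semantic cutting planes on Tseitin formulas [10]. Here we seek the dependence of the gap on the rank, for cuts that may also exploit complementarity.

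Our main results are the following.

- We determine the worst-case gap left by $k$-row cuts, up to an absolute constant, for every $n\ge3$ and every $k$ (Theorem 1).
- For random instances of the kind used in Ref. [14] and $k=o(n)$, we find the $k$-row bound together with its leading constant. The constant is the same with and without integrality (Theorem 2).
- For $r$ rounds of cuts based on $k$ arbitrary linear forms, we prove matching upper and lower bounds when $k\ge5$ and $rk^2$ is at most a small constant times $n$ (Theorem 3).

Section 2 recalls the reformulation. In Sect. 3 we define the relaxations and state the theorems. Section 4 proves the worst-case upper bounds, and Sects. 5–7 contain the remaining proofs. Section 8 discusses the consequences for computation.

## 2 Reformulation

Let $N=\{1,\dots,n\}$, let $e$ be the vector of ones, and put $g(x)=Qx+c$. By Ref. [14], $v$ is the maximum of

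$$L=\tfrac12c^Tx+\tfrac12e^Ty^1-f^T\delta$$

over the points $(x,\delta,y^0,y^1,z)\in\mathbb R^{5n}$ that satisfy, for all $i\in N$,

$$y_i^1+y_i^0-z_i=g_i(x),\tag{1}$$

$$y_i^0,y_i^1,z_i\ge0,\qquad y_i^1(1-x_i)=y_i^0x_i=z_ix_i=y_i^0z_i=0,\tag{2}$$

$$0\le x_i\le\delta_i\le1,\tag{3}$$

$$\delta_i\in\{0,1\}.\tag{4}$$

We call (1) *row $i$*. Every optimal solution of FCQP extends to a solution of this system. Multiplying (1) by $x_i$ and using (2) gives

$$y_i^1=x_ig_i(x).\tag{5}$$

As in Ref. [14], the multipliers have natural upper bounds. For $y_i^0$ and $z_i$, these are the maxima of $g_i^+$ and $(-g_i)^+$ over the face $x_i=0$ of $[0,1]^n$. For $y_i^1$, the bound is the maximum of $g_i^+$ over the face $x_i=1$.

## 3 The $k$-row relaxations

For $S\subseteq N$ we define three sets in the variables $(x,\delta,y_S^0,y_S^1,z_S)$.

- The *weak* relaxation $R_S^{\rm w}$ is given by (3) for all $i\in N$, and (1), (2) for $i\in S$.
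- The relaxation $R_S$ also requires (4) for $i\in S$.
- The *strong* relaxation $R_S^{\rm s}$ requires in addition (4) for all $i\in N$, and that $(x_S,\delta_S)$ be globally optimal for FCQP when the other variables are held fixed.

The *$k$-row closure* consists of the points of $\mathbb R^{5n}$ whose projection lies in $\operatorname{conv}R_S$ for every $S$ with $|S|=k$. Let $v_k$ be the maximum of $L$ over it, and define $v_k^{\rm w}$ and $v_k^{\rm s}$ in the same way. Then

$$v_k^{\rm w}\ge v_k\ge v_k^{\rm s}\ge v.$$

The one-row polytopes of Ref. [14] give exactly $v_1^{\rm w}$. Every cut that combines $k$ rows and their complementarity constraints with the integrality of $\delta$ is accounted for in $v_k^{\rm s}$. We now state our results, leaving the proofs to later sections.

**Theorem 1** *(a) For every instance and $1\le k\le n$,*

$$v_k^{\rm w}-v\le\frac12\sqrt{\frac nk}\,\|Q\|\qquad\text{and}\qquad v_k-v\le\frac{n-k}{\sqrt{nk}}\,\|Q\|.$$

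*(b) There is an absolute constant $\gamma>0$ such that, for all $n\ge3$ and $1\le k\le n$, some instance with $Q\ne0$ satisfies*

$$v_k^{\rm s}-v\ge\gamma\,\frac{n-k}{\sqrt{nk}}\,\|Q\|.$$

For random instances we use the following model.

**Assumption 1** *The entries $q_{ij}$, $i<j$, are independent copies of a fixed random variable $\xi\in[-1,1]$ that is symmetric about zero and not almost surely zero. The other data are arbitrary subject to $|q_{ii}|\le1$, $|c_i|\le1$ and $0\le f_i\le1$.*

Let $\mu_k=\mathbb E|\xi_1+\dots+\xi_k|$, where the $\xi_i$ are independent copies of $\xi$.

**Theorem 2** *Under Assumption 1 there is a constant $C$, depending only on the distribution of $\xi$, such that the following holds with probability at least $1-C/n$. We have $\|Q\|\le Cn^{3/2}$ and $0\le v\le Cn^{3/2}$, and for every $1\le k\le n$ each of $v_k^{\rm w}$, $v_k$ and $v_k^{\rm s}$ differs from*

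$$\frac{\mu_k}{8k}\,n^2$$

*by at most $Cn^{3/2}\sqrt{\log(3n/k)}$.*

We will see that $\mu_k$ has order $\sqrt k$. Hence the error term and $v$ are of lower order whenever $k=o(n)$.

A solver may also aggregate constraints and derive new cuts from old ones. To model this, let $D\subset\mathbb R^{5n}$ be the compact set defined by (2)–(4) for all $i$ and the upper bounds on the multipliers. Let $P^0$ consist of the points of $\operatorname{conv}D$ that satisfy all rows. For given $k$, define

$$P^r=\bigcap_\pi\operatorname{conv}\{p\in P^{r-1}:\ \pi(p)\in\pi(D)\},$$

where $\pi$ ranges over all linear maps from $\mathbb R^{5n}$ to $\mathbb R^k$. These sets are compact and convex, and they contain every solution of (1)–(4). Let $v_{k,r}$ be the maximum of $L$ over $P^r$.

This operator is at least as strong as the $k$-dimensional lattice closure [8], so already for $k=1$ it yields all split cuts. It also yields every inequality that is valid for the intersection of $D$ with $k-1$ linear equations or inequalities valid for $P^{r-1}$. To see this, let $\pi$ consist of the left hand sides of these constraints and of the inequality. Thus $k=2$ covers flow covers and complementarity knapsack cuts [7] from any aggregated row.

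**Theorem 3** *Let $k,r\ge1$.*

*(a) If $k\ge5$ and $rk\le n$, then every instance satisfies $v_{k,r}-v\le\frac32\sqrt{n/(rk)}\,\|Q\|$.*

*(b) There is an absolute constant $\gamma>0$ such that, whenever $rk^2\le\gamma n$, some instance with $Q\ne0$ satisfies $v_{k,r}-v\ge\gamma\sqrt{n/(rk)}\,\|Q\|$.*

A small example shows the row closures at work.

*Example 1* Let $n=3$, $q_{ii}=0$, $q_{ij}=-1$ for $i\ne j$, $c=2e$ and $f=e$. Then $v=1$, and (3) implies $L\le\frac12e^Ty^1$. The inequalities

$$y_1^1\le1+x_1-x_2,\qquad 2(y_1^1+y_2^1)\le3+x_1+x_2-2x_3$$

are valid for $R^{\rm w}_{\{1\}}$ and $R^{\rm w}_{\{1,2\}}$, respectively. Indeed, (5) makes them multilinear in $x$, so it suffices to check binary points. Summing cyclic shifts gives $v_1^{\rm w}\le3/2$ and $v_2^{\rm w}\le9/8$.

Both values are attained even by the strong closures. For each $S$, average the optimal solutions $x=\delta\in\{e_i,e-e_i:i\in S\}$, where $e_i$ is a unit vector. For $k=1$ this gives the projections of the point with $x=\delta=e/2$, $y^1=e$ and $y^0=z=0$. For $k=2$ the multipliers become $y^1=3e/4$, $y^0=e/4$ and $z=0$.

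## 4 Basic results

We write $Q_{ST}$ for the submatrix with rows $S$ and columns $T$, and use $\|\cdot\|$ for rectangular matrices as well. The Euclidean and spectral norms are denoted by $\|\cdot\|_2$. Khintchine's inequality, with Szarek's constant [19], states that $\mathbb E|\sum_i\sigma_iu_i|\ge\|u\|_2/\sqrt2$ for independent fair signs $\sigma_i$. The second part of the next lemma is a block form of Littlewood's classical argument [15].

**Lemma 4** *If $S_1,\dots,S_\ell\subseteq N$ are disjoint, then*

$$\sum_b\|Q_{S_bS_b}\|\le\|Q\|\qquad\text{and}\qquad\sum_b\|Q_{S_bN}\|\le\sqrt{2\ell}\,\|Q\|.$$

*Proof* Let $s^b,t^b$ be supported on $S_b$ and attain $\|Q_{S_bS_b}\|$. The first sum is the expectation of $(\sum_b\sigma_bs^b)^TQ(\sum_b\sigma_bt^b)$, which is at most $\|Q\|$.

Now choose $s^b$ supported on $S_b$ with $\|s^b\|_\infty\le1$ and $\|Qs^b\|_1=\|Q_{S_bN}\|$. Applying Khintchine's inequality and the Cauchy–Schwarz inequality in each coordinate gives

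$$\|Q\|\ge\mathbb E\Big\|\sum_b\sigma_bQs^b\Big\|_1\ge\frac1{\sqrt{2\ell}}\sum_b\|Qs^b\|_1.\qquad\square$$

**Lemma 5** *If $0\le x\le\delta\le e$ and $\delta_i$ is binary for $i\notin T$, then $F(x,\delta)\le v+\frac18\|Q_{TT}\|$.*

*Proof* Independently for each $i\in T$, replace $(x_i,\delta_i)$ by $(1,1)$, $(0,1)$ or $(0,0)$ with probabilities $x_i$, $\delta_i-x_i$ and $1-\delta_i$. The result is feasible for FCQP and has expected value $F(x,\delta)+\frac12\sum_{i\in T}q_{ii}x_i(1-x_i)$. By Lemma 4, $\sum_{i\in T}|q_{ii}|\le\|Q_{TT}\|$. □

For a point of $\mathbb R^{5n}$, define the *excess* of a set $S$ by $\operatorname{ex}(S)=\sum_{i\in S}(y_i^1-x_ig_i(x))$. Then

$$L=F(x,\delta)+\tfrac12\operatorname{ex}(N).\tag{6}$$

Suppose the projection of the point lies in $\operatorname{conv}R_S^{\rm w}$. It is then the mean of a random point of $R_S^{\rm w}$, whose first two components we call $X$ and $\Delta$. By (5),

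$$\operatorname{ex}(S)=\sum_{i\in S}\sum_{j\in N}q_{ij}\operatorname{Cov}(X_i,X_j).\tag{7}$$

For a point of the weak $k$-row closure, this applies to every $S$ with $|S|\le k$.

**Lemma 6** *Let $S_1,\dots,S_\ell$ partition $N$ into sets of size at most $k$. Every point of the weak $k$-row closure satisfies $\operatorname{ex}(N)\le\frac14\|Q\|+\frac14\sum_b\|Q_{S_bN}\|$.*

*Proof* Put $u=x-e/2$. We have $\operatorname{Cov}(X_i,X_j)=\mathbb E[(X_i-\frac12)(X_j-\frac12)]-u_iu_j$, so (7) gives

$$\operatorname{ex}(S_b)\le\tfrac14\|Q_{S_bN}\|-u_{S_b}^TQ_{S_bN}u.$$

Sum over $b$ and use $|u^TQu|\le\frac14\|Q\|$. □

*Proof of Theorem 1(a)* Take $\ell=\lceil n/k\rceil\le2n/k$. By Lemmas 4 and 6, every point of the weak closure satisfies

$$\operatorname{ex}(N)\le\tfrac34\sqrt{n/k}\,\|Q\|.\tag{8}$$

The first inequality follows from (6), (8) and Lemma 5 with $T=N$.

Now take a point of the $k$-row closure. Let $|S|=k$ and $T=N\setminus S$, and let $(X,\Delta)$ come from a random point of $R_S$ as above. Define $(X',\Delta')$ to equal $(X,\Delta)$ on $S$ and $\frac12(X+x,\Delta+\delta)$ on $T$. It has mean $(x,\delta)$, and by (7),

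$$\mathbb EF(X',\Delta')=F(x,\delta)+\tfrac12\operatorname{ex}(S)+\tfrac18\sum_{i,j\in T}q_{ij}\operatorname{Cov}(X_i,X_j).$$

The last term is at least $-\frac18\|Q_{TT}\|$, and Lemma 5 applies to $(X',\Delta')$. Using (6), we obtain

$$L\le v+\tfrac14\|Q_{TT}\|+\tfrac12\operatorname{ex}(T).$$

If $k=n$ we are done. Otherwise, average over all $T$ of size $t=n-k$. Applying Lemma 4 to $\lfloor n/t\rfloor$ random disjoint sets of this size shows that $\|Q_{TT}\|$ has average at most $(2t/n)\|Q\|$. The average of $\operatorname{ex}(T)$ is $(t/n)\operatorname{ex}(N)$. Hence, by (8),

$$L-v\le\frac tn\Big(\frac12+\frac38\sqrt{\frac nk}\Big)\|Q\|\le\frac{t}{\sqrt{nk}}\|Q\|.\qquad\square$$

*Proof of Theorem 3(a)* We use Balas's sequential convexification argument [2]. Let $D_S$ be the set of points satisfying (2) and (4) for $i\in S$. We claim that $P^j\subseteq\operatorname{conv}(P^0\cap D_S)$ whenever $|S|\le j\lfloor k/5\rfloor$. This is clear for $j=0$.

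For $j\ge1$, write $S=S'\cup S''$ with $|S'|\le(j-1)\lfloor k/5\rfloor$ and $|S''|\le k/5$. Letting $\pi$ be the projection onto the variables indexed by $S''$ gives $P^j\subseteq\operatorname{conv}(P^{j-1}\cap D_{S''})$. By induction, a point of $P^{j-1}\cap D_{S''}$ is a convex combination, with positive weights, of points of $P^0\cap D_{S'}$. It satisfies (2) and (4) on $S''$ because certain variables are at their bounds. These variables are at the same bounds in every point of the combination, which proves the claim.

Thus $P^r$ lies in the $k'$-row closure for $k'=r\lfloor k/5\rfloor\ge rk/9$, and the first inequality of Theorem 1(a) applies. □

## 5 Inequalities from few rows

In this section we prove Theorem 2. Implicit constants depend only on the distribution of $\xi$, and we put

$$\eta=\sqrt{(k/n)\log(3n/k)}\ \ge\ \sqrt{k/n}.$$

The error allowed in the theorem is then $O(\eta n^2/\sqrt k)$.

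Write each $\xi_i$ as a fair sign times $|\xi_i|$. Applying Jensen's inequality to the magnitudes, and then Khintchine's inequality, gives

$$\mathbb E\Big|\sum_iu_i\xi_i\Big|\ge\mu_1\|u\|_2/\sqrt2.\tag{9}$$

In particular $\mu_k\ge\mu_1\sqrt{k/2}$, while clearly $\mu_k\le\sqrt k$.

We use three standard facts from Ref. [21, Sects. 2.6, 4.2 and 4.4].

- A sum of at most $n$ independent variables with subgaussian norm $O(1)$ deviates from its mean by more than $t$ with probability at most $2\exp(-\Omega(t^2/n))$.
- For $\rho\le1$, the unit sphere of $\mathbb R^k$ has a $\rho$-net with at most $(3/\rho)^k$ points.
- A symmetric matrix whose entries on and above the diagonal are independent, centred and bounded by one has spectral norm $O(\sqrt n)$, except with exponentially small probability.

**Lemma 7** *With probability $1-O(1/n)$, we have $\|Q\|_2=O(\sqrt n)$, and the following hold for every $k$ and every $S$ with $|S|=k$. Here $J=N\setminus S$ and $\tau_j=\operatorname{sign}(\sum_{i\in S}q_{ij})$ for $j\in J$.*

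*(i) $\|Q_{SJ}\|\le n\mu_k+O(\eta n\sqrt k)$.*

*(ii) $\|Q_{SJ}e\|_2=O(\eta n)$ and $\|Q_{SJ}\tau-\frac{(n-k)\mu_k}{k}e\|_2=O(\eta n)$.*

*(iii) $\|Q_{JS}u\|_1\ge(\mu_1/2-O(\eta))\,n\|u\|_2$ for all $u\in\mathbb R^S$.*

*Proof* The diagonal changes the spectral norm by at most one, so $\|Q\|_2=O(\sqrt n)$ follows from the third fact.

The columns $q^j$ of $Q_{SJ}$ are independent and have independent entries. For a unit vector $u$, the variable $u^Tq^j$ has subgaussian norm $O(1)$ by Hoeffding's inequality. So do $\tau_ju^Tq^j$ and $|u^Tq^j|$, which are no larger in absolute value.

Let $u$ range over $\{\pm1\}^S/\sqrt k$ and over a $\rho$-net, where $\rho\le1/2$ is a constant chosen below. There are $\exp(O(\eta^2n))$ pairs $(S,u)$, and $\eta^2n\ge\log n$. By the first fact and a union bound, with probability $1-O(1/n)$ the sum over $j\in J$ of each of the three variables is within $O(\eta n)$ of its mean, for all $k$, $S$ and $u$.

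For $u\in\{\pm1\}^S/\sqrt k$, symmetry gives $\mathbb E|u^Tq^j|=\mu_k/\sqrt k$. This proves (i). Next, $\mathbb Eq^j=0$ and $\mathbb E[\tau_jq^j]=(\mu_k/k)e$. The norm of a vector is at most twice its largest inner product with the net, so (ii) follows.

Finally, (9) and $k\le\eta n$ give $\|Q_{JS}u\|_1\ge(\mu_1/\sqrt2-O(\eta))n$ on the net. This function of $u$ has Lipschitz constant at most $\sqrt n\|Q\|_2=O(n)$, so (iii) holds if $\rho$ is small enough. □

We also need to round without disturbing $k$ given rows. Spencer [18] proved that there is an absolute constant $K$ with the following property. Every matrix $A$ with $k$ rows, any number of columns and entries in $[-1,1]$ admits a sign vector $\chi$ with $\|A\chi\|_\infty\le K\sqrt k$. We combine this with the dyadic rounding of Lovász et al. [16].

**Lemma 8** *For such a matrix $A$, every $m\in[-1,1]^n$ is the mean of a random $s\in\{\pm1\}^n$ that always satisfies $\|A(s-m)\|_\infty\le2K\sqrt k$.*

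*Proof* Suppose that all coordinates of $m$ lie in $1+2^{-j}\mathbb Z$ for some $j\ge0$. Choose $\chi$ by Spencer's theorem on the coordinates that are not in $1+2^{1-j}\mathbb Z$, and let it be zero elsewhere. Move to $m\pm2^{-j}\chi$ with equal probabilities. Both points lie in the cube and on the coarser grid. Repeating this down to $j=0$ proves the lemma for dyadic $m$. The general case follows by taking a limit of distributions on the finite set $\{\pm1\}^n$. □

*Proof of Theorem 2* Assume the conclusions of Lemma 7. Then $\|Q\|\le n\|Q\|_2=O(n^{3/2})$ and $0\le v\le\frac12\|Q\|+n$.

For $|S|=k$, part (i) gives

$$\|Q_{SN}\|\le\|Q_{SJ}\|+k\|Q\|_2\le n\mu_k+O(\eta n\sqrt k).$$

By inclusion, the same bound holds for smaller sets. Now (6) and Lemmas 5 and 6, with $\lceil n/k\rceil$ blocks, yield $v_k^{\rm w}\le n^2\mu_k/(8k)+O(\eta n^2/\sqrt k)$.

For the lower bound we may assume that $\eta\le\eta_0$ for a small constant $\eta_0$, since otherwise $v_k^{\rm s}\ge0$ suffices. Let $\lambda=C_1\eta$. We choose the constant $C_1$ below, and then take $\eta_0$ small enough that, in particular, $\lambda\le1/2$ and $k\le n/2$. Put

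$$\bar g=g(e/2),\qquad\theta=(1-\lambda)\frac{(n-k)\mu_k}{2k},\qquad\theta_i=\theta+|\bar g_i|.$$

Consider the point

$$x=\delta=e/2,\qquad y^0=0,\qquad y_i^1=\tfrac12(\theta_i+\bar g_i),\qquad z_i=\tfrac12(\theta_i-\bar g_i).\tag{10}$$

Its objective value is at least $n\theta/4-n=n^2\mu_k/(8k)-O(\eta n^2/\sqrt k)$. It remains to show that its projection lies in $\operatorname{conv}R_S^{\rm s}$ whenever $|S|=k$.

We have $\|Q_{SS}e\|_2\le\|Q\|_2\sqrt k=O(\eta n)$. Together with (ii), this shows that $\|\bar g_S\|_2=O(\eta n)$, and then that

$$\zeta=2(\theta_i)_{i\in S}-Q_{SS}e-(1-\lambda)Q_{SJ}\tau$$

has Euclidean norm $O(\eta n)$, with a constant independent of $C_1$. The support function of the convex set $Q_{SJ}[-1,1]^J$ is $\|Q_{JS}u\|_1$. By (iii), this set contains the ball of radius $\mu_1n/4$ about the origin. So for large $C_1$ there is $\tau'\in[-1,1]^J$ with $\lambda Q_{SJ}\tau'=\zeta$. The vector $m\in[-1,1]^n$ with $m_S=e$ and $m_J=(1-\lambda)\tau+\lambda\tau'$ then satisfies $(Qm)_i=2\theta_i$ for all $i\in S$.

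Let $s$ be given by Lemma 8 for $A=Q_{SN}$, and note that $s_S=e$. Let $\sigma$ be an independent fair sign, and put $X=\Delta=(e+\sigma s)/2$. For $i\in S$,

$$\sigma g_i(X)=\sigma\bar g_i+\tfrac12(Qs)_i\ge\theta-K\sqrt k\ge\|Q\|_2+1.\tag{11}$$

The last step holds for small $\eta_0$, because $\theta\ge\mu_1n/(12\sqrt k)\ge\mu_1\sqrt n/(12\eta_0)$.

For $i\in S$, set $y_i^1=g_i(X)$ if $\sigma=1$ and $z_i=-g_i(X)$ if $\sigma=-1$, with the other multipliers zero. By (11), conditions (1) and (2) hold on $S$. The mean of this random point is the projection of (10).

Finally, any feasible change of $(X_S,\Delta_S)$ replaces $X$ by $X-\sigma u$, where $u\in[0,1]^n$ is supported on $S$. It saves at most $\|u\|_1$ in fixed charges. Since $\|u\|_2^2\le\|u\|_1$, (11) shows that $F$ changes by at most

$$-(\|Q\|_2+1)\|u\|_1+\tfrac12\|Q\|_2\|u\|_1+\|u\|_1\le0.$$

So the random point lies in $R_S^{\rm s}$. □

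## 6 Inequalities from many rows

Theorem 2 gives no gap when $k$ is close to $n$. For that range we use an explicit instance.

**Proposition 9** *For every $n\ge3$ there is an instance with $Q\ne0$ and $v_k^{\rm s}-v\ge\frac{n-k}{96n}\|Q\|$ for all $1\le k\le n$.*

*Proof* Let $H$ be a graph on $\{1,\dots,n-1\}$ whose components are single edges and at most one triangle. Let $\ell\le n$ be its number of edges. Take $f=0$ and

$$F=\sum_{ij\in E(H)}(x_i+x_j+x_n-x_ix_j-x_ix_n-x_jx_n).$$

Then $e^Tc=3\ell$ and $\|Q\|\le6n$. At a binary point, a term equals 0 if $x$ is constant on the triple $\{i,j,n\}$, and 1 otherwise. As $F$ is multilinear, $v\le\ell$. For every stable set $I$ of $H$, the incidence vector of $I\cup\{n\}$ and its complement attain the value $\ell$.

At either point, let $W_i$ be the number of triples in which $i$ differs from both other members. Then $\sum_iW_i=\ell$, and for $i<n$, $W_i$ is the number of neighbours of $i$ in $I$. Also $g_i(x)=(2x_i-1)W_i$. Take $\delta=x$ and $y^0=0$, and average over the two points and over a random $I$. We obtain a convex combination of optimal solutions with

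$$x=\delta=e/2,\qquad y^0=0,\qquad y^1=z=w/2,\tag{12}$$

where $w=\mathbb EW$.

Any values $w_1,\dots,w_{n-1}\in\{\frac14,\frac12\}$ can be realized in this way, with $w_n=\ell-\sum_{i<n}w_i$. To do so, select at most one vertex of each component. In an edge $ij$, select $i$ with probability $w_j$. In a triangle $ijl$, select $i$ with probability $(w_j+w_l-w_i)/2$. These probabilities are nonnegative and sum to at most one in each component.

Now consider the point (12) with

$$w_i=\tfrac12\quad(i<n),\qquad w_n=\ell-\tfrac{n-1}2+\tfrac{n-k}4.$$

Let $|S|=k$. If $n\notin S$, its projection agrees with that of the realizable point with all $n-1$ values equal to $\frac12$. If $n\in S$, use the value $\frac14$ on the $n-k$ indices outside $S$ instead. Hence the point lies in the strong closure. Its objective value is $\frac34\ell+\frac14e^Tw=v+(n-k)/16$. □

*Proof of Theorem 1(b)* Let $\gamma_0$ be a small absolute constant. If $k\le\gamma_0n$, apply Theorem 2 with $\xi$ a fair sign. Since $n\ge1/\gamma_0$, its conclusions hold with positive probability. They give $v_k^{\rm s}-v\ge n^2/(12\sqrt k)$ and $\|Q\|=O(n^{3/2})$, which suffices. If $k>\gamma_0n$, use Proposition 9 and $1/n\ge\sqrt{\gamma_0}/\sqrt{nk}$. □

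## 7 Inequalities of higher rank

We now prove Theorem 3(b). Our instance has large fixed charges that cancel large linear terms. Because of the multipliers $y^0$, every binary point is then feasible, and the reformulation behaves like Glover's linearization [12].

The proof follows the protection lemma method [6] and restores expansion after each round, as in Ref. [1]. Treating the largest coefficients of a cut separately is in the spirit of Fleming et al. [10]. The additional difficulty here is that the cuts may involve the continuous multipliers.

### 7.1 The instance

We may assume that $n$ is even, since an extra variable with zero data can be kept at zero throughout. In a graph on $N$, let $\Gamma(S)$ be the set of vertices with a neighbour in $S$, and let $\Gamma[S]=S\cup\Gamma(S)$. The next lemma is a standard random construction.

**Lemma 10** *There is an absolute constant $\epsilon>0$ with the following property. For every integer $d\ge2000$, with $a=d/1000$, there is a graph on $N$ of maximum degree at most $d$ such that $|\Gamma(S)|\ge(d-a)|S|$ whenever $|S|\le\epsilon n/d$. Its edges can be signed so that the signed adjacency matrix $Q$ satisfies $\|Q\|\le3n\sqrt d$.*

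*Proof* Take the union of $d$ independent random perfect matchings between two halves of $N$, merging parallel edges. It suffices to consider sets $S$ inside one half. Let $s=|S|$ and $\rho=ds/n\le\epsilon$, and expose the $ds$ matching edges at $S$ one by one. Each hits a previously seen vertex with conditional probability at most $ds/(n/2-s)\le4\rho$. So more than $as$ repeats occur with probability at most $2^{ds}(4\rho)^{as}$. There are at most $(4d/\rho)^s$ such sets, and

$$(4d/\rho)\,2^d(4\rho)^a\le4^d(4\epsilon)^{d/2000}\le\tfrac14$$

for small $\epsilon$. Summing $4^{-s}$ over $s\ge1$ shows that the graph exists.

Now sign the edges independently at random. For fixed sign vectors $u,u'$, Hoeffding's inequality bounds the probability of $u^TQu'>3n\sqrt d$ by $\exp(-9n/4)<4^{-n}$. A union bound completes the proof. □

Put $M=800rk$ and $d=\lfloor\epsilon n/M\rfloor$, so that all sets of size at most $M$ expand. If $rk^2\le\gamma n$ with $\gamma$ small, then

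$$a\ge256k\qquad\text{and}\qquad a\ge6\sqrt d.$$

Take $Q$ from Lemma 10, $f=de$ and $c=f-\frac12Qe$. Then $g(x)=de+\frac12Q(2x-e)$, and the upper bounds on $y_i^0$ and $y_i^1$ both equal $d+\frac12\deg(i)$. Note that $\deg(i)\ge d-a$.

We identify $(m,h,w)\in\mathbb R^{3n}$ with the point

$$x=\delta=\tfrac12(e+m),\qquad z=0,\qquad y^1=dx+\tfrac14(h+w),\qquad y^0=d(e-x)+\tfrac14(h-w).$$

The rows then read $h=Qm$. The point lies in $D$ provided that, for every $i$,

$$m_i=\pm1,\qquad w_i=m_ih_i,\qquad|h_i|\le\deg(i).\tag{13}$$

If $h=Qm$, substitution gives $L=\frac18(e^Tw-e^TQe)$. On the other hand, feasible points of FCQP satisfy $F(x,\delta)\le F(x,x)=\frac18(m^TQm-e^TQe)$ with $m=2x-e$. It therefore suffices to prove that

$$(0,0,ae)\in P^r,\tag{14}$$

because then

$$v_{k,r}-v\ge\tfrac18(an-3n\sqrt d)\ge\frac{an}{16}\ge\frac{\sqrt d}{48000}\|Q\|.$$

### 7.2 Protected points

Let $\phi(T)=|\Gamma[T]|-(d-2a)|T|$. For $|T|\le M$, expansion gives $\phi(T)\ge a|T|$. Adding a vertex to $T$ increases $\phi$ by at most $2a+1\le3a$.

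Call $T$ *closed* if $|T|\le M$ and no superset of size at most $M$ has a smaller value of $\phi$. The empty set is closed. Minimizing $\phi$ shows that every set of size at most $M$ has a closed superset whose value is no larger. Call $i\notin T$ *fresh* for $T$ if at least $d-5a$ of its neighbours lie outside $\Gamma[T]$.

**Lemma 11** *Suppose $T$ is closed, $S\cap T=\emptyset$ and $|T\cup S|\le M$. Then $S$ can be ordered so that each element is fresh for the union of $T$ and its predecessors.*

*Proof* The sets $\Gamma[i]\setminus\Gamma[T]$, $i\in S$, have size at most $d+1$. Since $T$ is closed, their union has size at least $(d-2a)|S|$. Hence at least $(2(d-2a)-(d+1))|S|=(d-4a-1)|S|$ elements lie in exactly one of them. So some $i\in S$ has at least $d-4a-2\ge d-5a$ neighbours outside $\Gamma[T\cup(S\setminus i)]$. Put $i$ last and repeat with $S\setminus i$. □

In particular, if $T$ is closed and $|T|<M$, every $i\notin T$ is fresh for $T$.

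For disjoint sets $T$ and $B$ with $|B|\le a$, let $G(T,B)$ be the set of points $(m,h,w)$ with $m\in[-1,1]^n$ and $h=Qm$ that satisfy the following conditions.

- (G1) $|m_i|=1$ for $i\in T$.
- (G2) $|w_i-m_ih_i|\le125a(1-m_i^2)$ for $i\in T\cup B$.
- (G3) For $i\notin T\cup B$, we have $|m_i|\le\frac12$ and $|w_i|\le a+2|\Gamma(i)\cap(T\cup B)|$, and $m_i=0$ unless $i\in\Gamma(T)$.

When $|m_i|<1$, put $\kappa_i=(w_i-m_ih_i)/(1-m_i^2)$. If $i\notin T\cup B$ is fresh for $T$, at most $6a$ of its neighbours lie in $\Gamma[T]\cup B$, and so

$$|h_i|\le6a,\qquad|w_i|\le13a,\qquad|\kappa_i|\le22a.\tag{15}$$

Let $u^i$ be the direction that changes $(m_i,h_i,w_i)$ by $(1,\kappa_i,h_i-\kappa_im_i)$ and leaves the other coordinates fixed. For $\sigma=\pm1$ and $t=\sigma-m_i$, direct expansion gives

$$w_i+t(h_i-\kappa_im_i)=\sigma(h_i+\kappa_it).\tag{16}$$

**Lemma 12** *If $T$ is closed and $|T|<M$, then $G(T,\emptyset)\subseteq P^0$.*

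*Proof* For $i\in T$, (13) holds. For $i\notin T$, move along $u^i$ in both directions until $m_i=\pm1$. By (15) and (16), both endpoints satisfy (13), since there $|h_i|\le6a+33a\le\deg(i)$. As $D$ is a product over $i$, the point lies in $\operatorname{conv}D$. □

The next lemma splits a protected point into points with more binary coordinates.

**Lemma 13** *If $T$ is closed, $T\cup B\subseteq T'$ and $|T'|\le M$, then $G(T,B)\subseteq\operatorname{conv}G(T',\emptyset)$.*

*Proof* By Lemma 11, it suffices to show that $G(U,B)\subseteq\operatorname{conv}G(U\cup i,B\setminus i)$ whenever $i$ is fresh for a set $U$. Let $(m,h,w)\in G(U,B)$. If $|m_i|=1$, then $i\in B$ and the point already lies in $G(U\cup i,B\setminus i)$. Otherwise $|\kappa_i|\le125a=d/8$, by (G2) or (15).

Let $J=\Gamma(i)\setminus(\Gamma[U]\cup B)$. Then $|J|\ge d/2$ and $m_J=0$. Let $\sigma$ be a random sign with mean $m_i$, and put

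$$m_i'=\sigma,\qquad m_j'=q_{ij}\kappa_i(\sigma-m_i)/|J|\quad(j\in J),\qquad m_j'=m_j\quad\text{otherwise}.$$

Then $|m_j'|\le\frac12$ on $J$, and $h'=Qm'$ satisfies $h_i'=h_i+\kappa_i(\sigma-m_i)$.

Set $w_i'=\sigma h_i'$, which has mean $m_ih_i+\kappa_i(1-m_i^2)=w_i$. For the other $j\in U\cup B$, set $w_j'=w_j+m_j(h_j'-h_j)$, which preserves (G2). For all remaining $j$, set $w_j'=w_j$. Then $(m',h',w')$ lies in $G(U\cup i,B\setminus i)$ and has mean $(m,h,w)$. □

We now show that a small change makes a protected point indistinguishable, under $\pi$, from a point of $D$.

**Lemma 14** *Let $T$ be closed with $|T|<M$, let $(m,h,w)\in G(T,\emptyset)$, and let $\pi$ be a linear map to $\mathbb R^k$. There are $B\subseteq N\setminus T$ with $|B|\le k$ and $p'=(m',h',w')\in G(T,B)$ such that $\pi(p')\in\pi(D)$ and*

- *$m_i'=m_i$ and $|w_i'-w_i|\le2|\Gamma(i)\cap B|$ for $i\notin B$,*
- *$|w_i'-w_i|\le d$ for $i\in B$.*

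*Proof* Let $t$ be a vertex of the nonempty polytope

$$\Big\{t\in\mathbb R^{N\setminus T}:\ \sum_{i\notin T}t_i\pi(u^i)=0,\ \ |m_i+t_i|\le1\ \ \forall i\notin T\Big\}.$$

Let $B$ be the set of $i\notin T$ with $|m_i+t_i|<1$. Then $|B|\le k$, and $|t_i|\le\frac32$ for all $i$. Put $t_i=\kappa_i=0$ on $T$.

Define $s\in\{\pm1\}^n$ by $s_i=m_i+t_i$ for $i\notin B$, and choose $s_i$ with $s_it_i\ge0$ for $i\in B$. Put

$$m'=s-t,\qquad h'=Qm',\qquad\hat h_i=h_i'+\kappa_it_i,\qquad\hat w_i=s_i\hat h_i.$$

Then $m'$ lies in $[-1,1]^n$ and agrees with $m$ outside $B$, so $|h_i'-h_i|\le2|\Gamma(i)\cap B|\le a$. For $i\notin T$, (15) gives $|\hat h_i|\le40a\le\deg(i)$. For $i\in T$, we have $|\hat h_i|=|h_i'|\le\deg(i)$. Thus $\hat p=(s,\hat h,\hat w)$ lies in $D$.

Let $p'=\hat p-\sum_{i\notin T}t_iu^i$. Then $\pi(p')=\pi(\hat p)$, and the first two components of $p'$ are $m'$ and $h'$. For $i\notin B$ we have

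$$w_i'=w_i+s_i(h_i'-h_i).$$

This follows from (16) if $i\notin T$, and from $w_i=m_ih_i$ if $i\in T$. It proves the first item, (G3), and (G2) on $T$. Condition (G1) is clear.

For $i\in B$, we have $1-(m_i')^2=|t_i|(2-|t_i|)\ge|t_i|/2$. Hence

$$|w_i'-m_i'h_i'|=|t_i|\,\big|h_i'-h_i+\kappa_i(s_i+m_i)\big|\le34a|t_i|\le68a\big(1-(m_i')^2\big).$$

This proves (G2) on $B$. It also gives $|w_i'-w_i|\le68a+7a+13a\le d$. □

*Proof of Theorem 3(b)* We prove by induction on $j=0,\dots,r$ that

$$G(T,\emptyset)\subseteq P^j\quad\text{for every closed }T\text{ with }\phi(T)\le771ak(r-j).\tag{17}$$

Taking $j=r$ and $T=\emptyset$ then gives (14). Since $\phi(T)\ge a|T|$, the sets in (17) have size at most $771k(r-j)<M$. So the case $j=0$ is Lemma 12. In the same way, the enlargements of $T$ formed below have size at most $771kr<M$.

Let $j\ge1$ and $p\in G(T,\emptyset)$. Fix a map $\pi$ and a linear function $\psi$. By the separation theorem, it suffices to find $p^3\in P^{j-1}$ with $\pi(p^3)\in\pi(D)$ and $\psi(p^3)\ge\psi(p)$.

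We work in the affine space in which $h=Qm$, the vector $m_T$ is fixed at its value in $p$, and $w_i=m_ih_i$ for $i\in T$. The pairs $(m_i,w_i)$, $i\notin T$, are coordinates on this space. So there

$$\psi=\text{const}+\sum_{i\notin T}(\alpha_im_i+\beta_iw_i).$$

Give $i\notin T$ the weight $|\alpha_i|+d|\beta_i|$. Let $B_0$ consist of $256k$ indices of largest weight, and let $W$ be their total weight. Every other index has weight at most $W/(256k)$.

*Step 1.* For each $i\in B_0$, change $m_i$ by $\pm\frac14$ and $w_i$ by $\pm d/32$, with the signs of $\alpha_i$ and $\beta_i$. The resulting point $p^1$ satisfies $\psi(p^1)\ge\psi(p)+W/32$. Each $i\in B_0$ is fresh for $T$, and $|B_0|\le a$. So at $p^1$ we have $|m_i|\le\frac34$, $|h_i|\le6a$ and $|w_i|\le45a$ for $i\in B_0$. Hence $|w_i-m_ih_i|\le50a\le125a\cdot\frac7{16}$, and $p^1\in G(T,B_0)$.

*Step 2.* Choose a closed set $T_1\supseteq T\cup B_0$ with $\phi(T_1)\le\phi(T)+768ak$. By Lemma 13, $p^1$ is a convex combination, with positive weights, of points of $G(T_1,\emptyset)$. All of them lie in our affine space, because $m_T$ is a sign vector. One of them, $p^2$, satisfies $\psi(p^2)\ge\psi(p^1)$.

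*Step 3.* Lemma 14, applied to $p^2$, gives $p^3\in G(T_1,B)$ with $|B|\le k$ and $\pi(p^3)\in\pi(D)$. This point is also in our affine space. Choose a closed set $T_2\supseteq T_1\cup B$ with $\phi(T_2)\le\phi(T)+771ak$. By Lemma 13 and the induction hypothesis,

$$p^3\in\operatorname{conv}G(T_2,\emptyset)\subseteq P^{j-1}.$$

It remains to bound $\psi(p^2)-\psi(p^3)$, using the two items of Lemma 14.

- Each index of $B$ contributes at most twice its weight. Since $B\cap B_0=\emptyset$, the total is at most $W/128$.
- The indices of $B_0$ contribute at most $2kW/d\le W/128$.
- The remaining indices outside $T$ have $|\beta_i|\le W/(256kd)$. Since $\sum_i|\Gamma(i)\cap B|\le kd$, they contribute at most $W/128$.

Therefore $\psi(p^3)\ge\psi(p)+W/32-3W/128\ge\psi(p)$, which proves (17). □

## 8 Consequences for computation

The test instances of Ref. [14] have random integer data bounded by 50. With independent uniform draws and a fixed density, they satisfy Assumption 1 after scaling. For large $n$, Theorem 2 then compares two ways of improving the one-row cuts.

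The first is to bring the binary variables into the one-row relaxation. With high probability, all the resulting cuts together close only an $O(\sqrt{(\log n)/n})$ fraction of the gap $v_1^{\rm w}-v$, even if coordinate optimality is added.

The second is to use two rows and continue to ignore integrality. This closes a fraction tending to $1-\mu_2/(2\mu_1)$. For example, suppose that an entry is uniform on $[-1,1]$ with probability $\rho$ and zero otherwise. Then $\mu_1=\rho/2$ and $\mu_2=\rho-\rho^2/3$, so the fraction is $\rho/3$. The proof shows that any $\lceil n/2\rceil$ pairs covering $N$ achieve it. Each such relaxation is a union of at most 16 polytopes, so its convex hull has a small extended formulation [2]. These statements are asymptotic, and we have not tested them at the sizes $n\le40$ used in Ref. [14].

Theorem 3 shows that, for fixed $k$, the number of rounds needed to guarantee a gap of $O(\|Q\|)$ is linear in $n$. We do not know whether its lower bound extends from $rk^2\le\gamma n$ to $rk\le\gamma n$, or whether it persists when coordinate optimality conditions are added to $D$.
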